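# The Loss in Error Exponent of One-Bit Minimax Decentralized Hypothesis Testing Without a Fusion Center

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors with i.i.d. observations test two distinct, mutually absolutely continuous distributions. Each sensor broadcasts a single bit, in a fixed order and over error-free links, to its neighbors in a graph. The last bit is the decision. The minimax error exponent of such a network is compared with that of the one-bit parallel network with a fusion center. On a large planar grid of cells with $n$ sensors per cell, two laws are found as $n$ grows. The loss is $e^{-\Theta(n)}$ if some Chernoff-optimal local rule has unequal false alarm and miss probabilities. It is $\Theta(1/n)$ if the optimal rule has equal error probabilities and the optimum is nondegenerate. Every model on a finite alphabet falls under one of these cases, and the Gaussian mean shift falls under the second at every signal-to-noise ratio. The converses apply to arbitrary graphs. The best graphs of maximum degree $d$ lose $e^{-\Theta(d)}$ in the first case, and between the orders $d^{-2}$ and $d^{-1}$ in the second.

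**Index Terms**—Distributed detection, minimax hypothesis testing, error exponent, bounded degree, sensor networks.

## I. Introduction

In a decentralized detection network with a fusion center (DDN-WF), one node listens to all $K$ sensors. With i.i.d. observations and one bit per sensor, the best error exponent is the largest Chernoff information $C$ of a binary quantizer [2]. Letting each sensor hear all earlier messages does not increase it [3]. In a network without a fusion center (DDN-WoF), every node has few neighbors, and the sensors must carry out the fusion themselves.

Gül and Zoubir [1] asked how much is lost by removing the fusion center when the priors are unknown. They represented the DDN-WoF by a majority vote among identical rules with equal false alarm and miss probabilities, and showed that the worst-case gap in error probability tends to $1/2$. That comparison fixes the fusion rule in advance and does not count the messages needed to evaluate it. Here the two networks have the same budget, one broadcast bit per sensor, and both are optimized.

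Earlier results under this budget mostly concern trees. The error decays subexponentially in tandems [4], and in regular trees with binary messages and observations at the leaves [5]. Trees of bounded height give exponential decay [6], but their degrees grow polynomially in $K$, and their Bayesian exponent is generally smaller than $C$ [7]. Kanoria and Montanari [5] asked what is possible on networks of bounded or slowly growing degree, with wireless networks as a motivation. Consensus methods avoid the fusion center by using many rounds of messages; see [8] for one-bit exchanges and [9] for real-valued ones.

A positive exponent at bounded degree is easy to obtain by turning some sensors into the gates of an adder. If the sensors form cells of size $n$, each cell then spends about $\log n$ sensors on writing down a count. For the exact computation of a majority from local functions of the input bits, this logarithmic overhead is necessary [10].

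For detection, the overhead turns out to be avoidable. Let each sensor hear its own cell and the adjacent cells of a planar grid, and let the number of cells tend to infinity. For mutually absolutely continuous hypotheses, the optimal loss in exponent is

- $e^{-\Theta(n)}$, if some Chernoff-optimal local rule has $P_F\neq P_M$;
- $\Theta(1/n)$, if the optimal rule has $P_F=P_M$ and the optimum is nondegenerate.

Thus the equal-error rule of [1] marks the models in which a fusion center is most valuable. In both designs a sensor inverts its decision, or not, according to what it has heard. This preserves the evidence in the bit and lets the same bit carry the running count. The converses allow arbitrary graphs and arbitrary randomized rules that depend on the bits heard.

Several ingredients are borrowed. The design for $P_F\ne P_M$ uses confirmation and retransmission, as in feedback communication [11]. The design for $P_F=P_M$ combines level-triggered sampling [12] with the idea of reflection coupling [13]. Recoding data to reduce the size of a separate index is known from succinct data structures [14]. The converses begin with the classical change to a tilted measure.

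Section II defines the problem. Section III gives the converses, and Section IV the designs. Section V combines them, and Section VI concludes. The longer proofs are in Appendices A–F.

## II. Problem Definition

Sensor $j$ observes $Y_j$, which has distribution $P_h$ under $\mathcal H_h$, $h\in\{0,1\}$. Logarithms are natural unless a base is shown. The symbols $c,c',c_0,c_1,\dots$ denote positive constants that depend only on $(P_0,P_1)$. The values of $c$ and $c'$ may change from line to line.

### A. Assumptions

**Assumption II.1.** The observations are i.i.d. under each hypothesis.

**Assumption II.2.** $P_0$ and $P_1$ are distinct and mutually absolutely continuous.

No moment condition is imposed, and the sensors need not use identical rules.

### B. Networks and the minimax error

The sensors are the vertices of an undirected graph $\mathcal G$. A *strategy* fixes an order of transmission, according to which the sensors are numbered $1,\dots,K$. Sensor $j$ broadcasts $U_j\in\{-1,+1\}$. This bit is a function of $Y_j$, of private randomness, and of the bits of its earlier neighbors. The network decides for $\mathcal H_1$ if $U_K=+1$. Its largest error probability over all priors is

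$$P_E=\max\{P[U_K=+1\mid\mathcal H_0],\;P[U_K=-1\mid\mathcal H_1]\}.$$

The DDN-WF is the star whose hub transmits last.

A graph is *$(n,\kappa)$-cellular* if its sensors can be partitioned into cells of size $n$ so that each cell has edges to at most $\kappa-1$ other cells. Every graph of maximum degree $d$ is $(1,d+1)$-cellular.

The *grid* $\mathcal G_{m,n}$ is an $m\times m$ array of cells of size $n$. Two sensors are neighbors if their cells coincide or share a side. The grid is $(n,5)$-cellular, with $K=m^2n$ and maximum degree less than $5n$.

### C. Local decision rules

A randomized local rule $\phi$ is described by $a=P_0[\phi=+1]=P_F$ and $b=P_1[\phi=+1]=1-P_M$. These pairs form a compact convex set $\mathcal R$. By Assumption II.2, it meets the boundary of $[0,1]^2$ only at $(0,0)$ and $(1,1)$. Define

$$C(a,b)=\max_{0\le s\le1}-\log\left[a^{1-s}b^s+(1-a)^{1-s}(1-b)^s\right],\qquad C=\max_{\mathcal R}C(a,b),$$

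with $C(a,a)=0$. The function $C(a,b)$ is continuous and convex on $\mathcal R$, and $0<C<\infty$. A rule that attains $C$ is called *optimal*.

For $a\ne b$, let $s$ be the maximizer. The Bernoulli law proportional to the two terms in the bracket has parameter $q=q(a,b)$, where

$$\frac q{1-q}=\frac{\log\frac{1-a}{1-b}}{\log\frac ba},\qquad D(q\|a)=D(q\|b)=C(a,b).\tag{1}$$

Here $D$ is the Kullback–Leibler divergence. Set $q(a,a)=a$. For $a\neq b$, (1) shows that $q=1/2$ if and only if $P_F=P_M$.

Let $\theta=\min_\phi\max\{P_F,P_M\}$ be the minimax error of one sensor. The model is *unbalanced* if some optimal rule has $P_F\ne P_M$, and *balanced* otherwise. In a balanced model, the set of optimal pairs is $\mathcal O=\{(\theta,1-\theta),(1-\theta,\theta)\}$. The model is *strictly balanced* if, in addition, the optimum is nondegenerate:

$$C-C(a,b)\ge c\,\operatorname{dist}\big((a,b),\mathcal O\big)^2\quad\text{on }\mathcal R.\tag{2}$$

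**Proposition II.3.**

(a) If some rule has $P_F+P_M<2\theta$, the model is unbalanced.

(b) Every model on a finite alphabet is unbalanced or strictly balanced.

(c) The model $P_0=\mathcal N(-\mu,1)$, $P_1=\mathcal N(\mu,1)$ is strictly balanced for every $\mu>0$.

The proof is in Appendix A. By (a), a model is unbalanced whenever the single-sensor loss due to minimax decision making, studied in [1, Sec. IV-A], is positive.

### D. Objectives

The *loss* of a strategy is

$$\delta=C+\frac1K\log P_E,$$

and $\delta(\mathcal G)$ is its infimum over all strategies on $\mathcal G$. For the star, $\delta(\mathcal G)\to0$ as $K\to\infty$.

**Problem II.1.** How small can the loss of a large network be, as a function of the size of the neighborhoods?

## III. Constraints on the Achievable Performance

Fix a strategy. The bits heard by sensor $j$ determine a pair $(a_j,b_j)\in\mathcal R$. Let $p_j^0,p_j^1,q_j$ be the laws on $\{-1,+1\}$ that give $+1$ the probabilities $a_j$, $b_j$, $q(a_j,b_j)$. The transcript $U=(U_1,\dots,U_K)$ has law $\mathsf P_h=\prod_jp_j^h$ under $\mathcal H_h$. Define

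$$\mathsf Q=\prod_jq_j,\qquad g_j=C-C(a_j,b_j)\ge0.$$

The three transcript laws have the same support. From now on, $\mathbb E$ denotes expectation under $\mathsf Q$.

For a set $I$ of sensors, let $D_I^h$ be the divergence of the conditional law of $U_I$ given $U_{I^c}$ under $\mathsf Q$ from the same conditional law under $\mathsf P_h$. It is a function of $U_{I^c}$. Put $D_I=\min\{D_I^0,D_I^1\}$. Let $N[j]$ consist of $j$ and its neighbors.

**Lemma III.1.** Let $\mathcal I$ be a possibly empty family of disjoint sets of sensors. Suppose that none contains sensor $K$ and that no $N[j]$ meets two of them. Then

$$\frac12\sum_{j}\mathbb Eg_j+\sum_{I\in\mathcal I}\mathbb ED_I\le K\delta+c_0\sqrt K.\tag{3}$$

The proof is in Appendix B. The first sum measures evidence that is never collected. The second measures evidence that is collected but cannot be recovered from the other bits. The next two propositions show that the sums cannot both be small.

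**Proposition III.2.** For every model and every graph of maximum degree $d\ge1$,

$$\delta(\mathcal G)\ge e^{-cd}-c'/\sqrt K.$$

**Proposition III.3.** For every strictly balanced model and every $(n,\kappa)$-cellular graph with at least two cells,

$$\delta(\mathcal G)\ge\frac c{\kappa^2n}-\frac{c_0}{\sqrt K}.$$

The proofs are in Appendices C and D. In a strictly balanced model, an optimal sensor emits a fair coin under $\mathsf Q$, whatever it has heard. A nearly optimal neighborhood therefore cannot pass on what a cell has observed.

## IV. Design of the DDN-WoF

Fix an optimal rule $\phi$ with $a<b$ and parameters $s,q$. In an unbalanced model, choose it with $q\ne1/2$. Put $X_j=\phi(Y_j)$. Depending on what it has heard, each sensor takes one of two actions:

- it *senses*, sending $\sigma X_j$, where the sign $\sigma$ is determined by the bits heard;
- it *relays*, sending a bit determined by the bits heard.

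Let $R$ be the number of relays. Let $N_+$ and $N_-$ count the sensed values $X_j=+1$ and $X_j=-1$. The last sensor will relay the outcome of the likelihood ratio test

$$N_+\log\frac ba\ \ge\ N_-\log\frac{1-a}{1-b}.\tag{4}$$

Under $\mathsf Q$ the $X_j$ may be taken i.i.d., equal to $+1$ with probability $q$. The test (4) gives

$$P_E\le\sum_u\mathsf P_0(u)^{1-s}\mathsf P_1(u)^s=\mathbb Ee^{-C(K-R)},\qquad\text{hence}\qquad\delta\le\frac1K\log\mathbb Ee^{CR}.\tag{5}$$

The task is to evaluate (4) exactly, on every transcript, with few relays.

Most of the grid is divided into square blocks, and the cells of each block are joined by a rooted spanning tree. A cell transmits after its children. Its *input* $z$ is the sum of their outputs, or zero at a leaf. Its *output* is $z$ plus the contribution of its own sensed values. The output must be decodable from the $n$ bits of that cell alone, because the parent does not in general hear the grandchildren.

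### A. Unbalanced case

Here the inputs and outputs are pairs of counts $(N_+,N_-)$.

**Lemma IV.1.** Let $q\ne1/2$. There is $\varepsilon\in(0,1/4]$ with the following property for all large $n$. If the input is one of $2^k$ possible values, $k=\lfloor\varepsilon n\rfloor$, then a cell can make its output decodable with a number $R_v$ of relays that satisfies

$$\mathbb E[e^{CR_v}\mid\text{earlier cells}]\le1+e^{-cn}.$$

*Proof.* Under $\mathsf Q$, the map $\sigma\mapsto\sigma X_j$ is a binary symmetric channel of positive capacity. By the coding theorem [15, Sec. 5.6], there are $\varepsilon_0,c_1>0$ and, for large $n$, codes of length $\lfloor n/2\rfloor$ with at least $2^{\varepsilon_0n}$ words and maximal error probability at most $e^{-c_1n}$. Take $\varepsilon=\min\{\varepsilon_0,1/4,c_1/(4C)\}$.

The first $\lfloor n/2\rfloor$ sensors sense, using the codeword of $z$ as their signs. The next $k$ sensors form a *flag*, and the following $k$ form a *repair field*. Any others sense with sign $+1$. The flag and repair sensors know $z$ and hear the first part, so they know whether it decodes to $z$.

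- If it does, they sense with sign $+1$, with one exception. When the first $k-1$ flag bits are all $+1$, the last flag sensor relays $-1$.
- If it does not, all flag sensors relay $+1$, and the repair field relays $z$.

The flag consists entirely of $+1$ exactly when decoding fails. A listener therefore always recovers $z$, and with it all roles, signs and sensed values. The conditional expectation is at most $1+e^Cq^{k-1}+e^{2Ck-c_1n}$. ∎

### B. Balanced case

When $q=1/2$, the channel used above has capacity zero, and a listener cannot learn $z$ from the sensed bits. However, the listener needs only the output, and the low-order digits of the output can be conveyed through the signs.

The test (4) now depends only on $N_+-N_-$, so inputs and outputs are integers. Define

$$L_t=\lceil\log_2(|z|2^{-t}+2)\rceil+1,\qquad t\ge0,$$

and suppose $2L_0+1\le n/2$. The cell proceeds as follows.

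1. The first sensor relays the parity of $z_0=z$.

2. Sensing proceeds in stages $i=1,2,\dots$. At the start of stage $i$, write
$$z_{i-1}\equiv\rho_{i-1}+\beta_i2^i\pmod{2^{i+1}},\qquad0\le\rho_{i-1}<2^i,\quad\beta_i\in\{0,1\}.$$
The sensors send $(-1)^{\beta_i}X_j$ until the sum $W_i$ of the bits sent in this stage reaches $\pm2^{i-1}$. The new running value is $z_i=z_{i-1}+(-1)^{\beta_i}W_i$.

3. Sensing stops, possibly within a stage, as soon as exactly $2L_t$ sensors remain, where $t$ is the current number of completed stages. These sensors relay the signed integer $\lfloor z_t/2^{t+1}\rfloor$ in $L_t$ bits, then one $-1$, and then $L_t-1$ copies of $+1$.

**Lemma IV.2.** The procedure is well defined, at least $n/2$ sensors sense, and the output is decodable. The number of relays satisfies

$$R_v\le5+2\log_2(|z|2^{-t}+2).\tag{6}$$

*Proof.* Since $L_t$ is nonincreasing, the number of remaining sensors minus $2L_t$ falls by at most one per step. It starts positive and would end negative, so it reaches zero. At most $1+2L_0\le n/2$ sensors relay, and $R_v=1+2L_t$ gives (6). Since $|z_t|<|z|+2^t$, the integer in step 3 has absolute value less than $|z|2^{-t}+2$, so it fits in $L_t$ bits.

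A listener finds $L_t$ by reading backwards from the end. It then finds the stage boundaries from the partial sums of the transmitted bits. Since $2W_i\equiv2^i\pmod{2^{i+1}}$, both values of $\beta_i$ give

$$z_i\equiv\rho_{i-1}+W_i\pmod{2^{i+1}}.$$

By induction the listener knows $z_t$ modulo $2^{t+1}$, and step 3 supplies the rest of $z_t$. This determines $\beta_{t+1}$, hence the contribution of the unfinished stage, and hence the output. ∎

Stage $i$ takes about $4^i$ sensors, so $2^t$ is typically of order $\sqrt n$. An input of that order costs a bounded number of relays. The next lemma shows that this holds on average over a block, in the sense required by (5).

**Lemma IV.3.** Let $q=1/2$, let $n$ be large, and let $\ell\le4n^2$. An $\ell\times\ell$ block has a spanning tree, rooted at a corner, for which the procedure above gives

$$\log\mathbb E\exp\Big(C\sum_vR_v\Big)\le c\,\ell^2.$$

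The proof is in Appendix E.

### C. Combining the blocks

**Lemma IV.4.** Let $n$ be large and $n^2\le\ell_0\le2^{n/16}$. As $m\to\infty$, one can place disjoint $\ell\times\ell$ blocks in $\mathcal G_{m,n}$, with $\ell_0\le\ell\le4\ell_0$, that cover all but a fraction $c(\log\ell_0)/\ell_0+o(1)$ of the cells. The remaining sensors, acting as relays, can evaluate (4) from the outputs of the blocks' roots.

The proof, a standard recursive circuit layout, is in Appendix F.

## V. The Loss Between Minimax DDN-WoF and DDN-WF

### A. Derivation of the performance loss

**Theorem V.1.** Under Assumptions II.1 and II.2, there are positive constants $c_1,c_2,n_0$, depending only on $(P_0,P_1)$, such that the following holds for every $n\ge n_0$ and all sufficiently large $m$.

(i) If the model is unbalanced, then

$$e^{-c_1n}\le\delta(\mathcal G_{m,n})\le e^{-c_2n}.$$

(ii) If the model is strictly balanced, then

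$$\frac{c_1}n\le\delta(\mathcal G_{m,n})\le\frac{c_2}n.$$

The lower bound in (i) and the upper bound in (ii) hold for every model.

*Proof.* The lower bounds follow from Proposition III.2 with $d<5n$ and from Proposition III.3 with $\kappa=5$.

For an unbalanced model, apply Lemma IV.4 with $\ell_0=\lceil2^{\varepsilon n/8}\rceil$, and take any spanning tree of each block, rooted at a corner. A pair of counts within a block needs at most $2\lceil\log_2(n\ell^2+1)\rceil\le\lfloor\varepsilon n\rfloor$ bits when $n$ is large. Apply Lemma IV.1 to the cells in their order of transmission. Then (5) gives

$$\delta\le\frac1n\log(1+e^{-cn})+c'n2^{-\varepsilon n/8}+o(1),$$

where $o(1)$ refers to $m\to\infty$. This is exponentially small in $n$.

For a balanced model, take $\ell_0=n^2$. The blocks are independent under $\mathsf Q$, and there are at most $K/(n\ell^2)$ of them. Lemmas IV.3 and IV.4 and (5) give

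$$\delta\le\frac cn+\frac{c'\log n}{n^2}+o(1).$$

Every model is unbalanced or balanced, so the last statement follows as well. ∎

By Proposition II.3, the theorem settles every model on a finite alphabet and every Gaussian mean shift. For a binary observation whose two error probabilities are below $1/2$, the loss is $\Theta(1/n)$ if they are equal and $e^{-\Theta(n)}$ if they differ by any fixed amount.

### B. Generalizations

*1) Arbitrary topologies.* Let $\delta_K(d)$ be the minimum of $\delta(\mathcal G)$ over all graphs with $K$ sensors and maximum degree at most $d$.

**Corollary V.2.** For all large $d$, and all $K$ that are sufficiently large in terms of $d$,

$$\begin{aligned}e^{-cd}&\le\delta_K(d)\le e^{-c'd}&&\text{in an unbalanced model},\\ c/d^2&\le\delta_K(d)\le c'/d&&\text{in a strictly balanced model}.\end{aligned}$$

In every model, $\liminf_{K\to\infty}\delta_K(d)>0$ for each fixed $d$.

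*Proof.* For the upper bounds, use the largest grid with $n=\lfloor d/5\rfloor$ and at most $K$ sensors, leaving $o(K)$ sensors idle. For the lower bounds, use Proposition III.2, and Proposition III.3 with $n=1$ and $\kappa=d+1$. ∎

In strictly balanced models, Proposition III.3 also shows that the order $1/n$ cannot be improved by any arrangement of the cells, planar or not, in which each cell is adjacent to a bounded number of others.

*2) Known priors.* For fixed positive priors, the Bayes error of any strategy is within a constant factor of $P_E$. Theorem V.1 and Corollary V.2 therefore hold for the Bayesian exponent too.

## VI. Conclusions

With one bit per sensor and mutually absolutely continuous hypotheses, no network of bounded degree attains the exponent of a fusion center. A planar grid approaches that exponent as its cells grow. The approach is exponentially fast in unbalanced models, and its order is exactly $1/n$ in strictly balanced ones. In both cases the sensors report their own decisions and forward those of others with the same bits.

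Two cases are not settled here. In strictly balanced models on unrestricted graphs of degree $d$, a gap remains between $d^{-2}$ and $d^{-1}$. In balanced models that violate (2), the loss on the grid is shown only to lie between $e^{-cn}$ and $c'/n$.

## Appendix A: Proof of Proposition II.3

Let $\eta_a=\log\frac a{1-a}$ and $\eta_b=\log\frac b{1-b}$. For $0<a<b<1$, the envelope theorem gives

$$\frac{\partial C(a,b)}{\partial\eta_a}=-(1-s)(q-a),\qquad\frac{\partial C(a,b)}{\partial\eta_b}=s(b-q).\tag{7}$$

*(a)* At $(\theta,1-\theta)$ we have $s=q=1/2$. By (7), the gradient of $C(a,b)$ there is a positive multiple of $(-1,1)$. Moving toward a rule with $P_F+P_M<2\theta$ increases $C(a,b)$, so $(\theta,1-\theta)$ is not optimal.

*(b)* Here $\mathcal R$ is a polygon. Suppose the model is balanced, and let $v\in\mathcal O$. For small $r>0$, every point of $\mathcal R$ within distance $r$ of $v$ lies on a segment from $v$ to a point of $\mathcal R$ at distance exactly $r$. At the latter points, $C(a,b)\le C-c$ by compactness. Convexity gives $C-C(w)\ge c|w-v|/r$ for $w$ near $v$. Away from $\mathcal O$, (2) follows from compactness.

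*(c)* Let $\Phi$ be the standard normal distribution function and $f=\Phi'/(1-\Phi)$ its hazard rate.

*Step 1: $p=f''/f$ is decreasing.* Put $r(z)=f(z)-z$ and $v=1-fr$. These are the mean and variance of the excess of a standard normal variable over $z$, given that it exceeds $z$. Thus $r,v>0$, and $r\to0$ as $z\to\infty$. From $f'=fr$ and $r'=-v$,

$$p=r^2-v,\qquad p'=fp-2rv.$$

At any zero of $p'$, another differentiation gives $p''=6r^2v+2v^2>0$. Hence, if $p'(z^*)\ge0$ for some $z^*$, then $p'>0$ on $(z^*,\infty)$. On that interval $fp>2rv>0$, so $p$ is positive and increasing. This contradicts $p\le r^2\to0$.

*Step 2.* For $u>0$ let $W(x,u)=f(x+u)+f(x-u)$. Write subscripts $1$ and $0$ for evaluation at $x+u$ and $x-u$. Since $f$ increases and $p$ decreases,

$$(f_1')^2-(f_0')^2=\int_{x-u}^{x+u}p\,d(f^2)\ge p_1(f_1^2-f_0^2)\ge(f_1''-f_0'')(f_1+f_0).$$

This says that $\partial_x\partial_u\log W\le0$. For $x>0$, the ratio $W(x,u)/W(-x,u)$ is therefore nonincreasing in $u$.

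*Step 3.* The threshold rules have $a=\Phi(x-\mu)$ and $b=\Phi(x+\mu)$. Let $F(x)=C(a,b)$, an even function, and take $x>0$. By (1) and Step 2,

$$\frac q{1-q}=\frac{\int_0^\mu W(x,u)\,du}{\int_0^\mu W(-x,u)\,du}\ge\frac{W(x,\mu)}{W(-x,\mu)}.\tag{8}$$

Let $e_a=d\eta_a/dx$ and $e_b=d\eta_b/dx$. Then $ae_a+be_b=W(x,\mu)$ and $e_a+e_b=W(x,\mu)+W(-x,\mu)$. So (8) reads $(b-q)e_b\le(q-a)e_a$, and (7) yields

$$F'(x)\le-(1-2s)(q-a)e_a.\tag{9}$$

Let $S(\eta)=1/(1+e^{-\eta})$ and $\bar\eta=(\eta_a+\eta_b)/2$. Then $\bar\eta>0$, and $\bar\eta\ge cx$ for small $x$. By (1), $q$ is the average of $S$ over $[\eta_a,\eta_b]$. The identity

$$S(\bar\eta+t)+S(\bar\eta-t)=1+\frac{\sinh\bar\eta}{\cosh\bar\eta+\cosh t}$$

shows that $S(\bar\eta)-q$ is positive, and at least $cx$ for small $x$. Since $q=S((1-s)\eta_a+s\eta_b)$, the same is true of $1-2s$. By (9), $F$ has its unique maximum at $0$, and $F(0)-F(x)\ge cx^2$ near $0$.

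Finally, a rule with $a<b$ is dominated by the threshold rule with the same $a$ and some $b^*\ge b$. By (7), the maximizer on $\{a<b\}$ is unique, and near it $C-C(a,b)\ge cx^2+c(b^*-b)$. Symmetry and compactness give (2). ∎

## Appendix B: Proof of Lemma III.1

For two laws $q,p$ with divergence $D$, the mean under $q$ of the negative part of $\log(q/p)$ is at most their total variation distance. Pinsker's inequality then gives the known bound

$$\mathbb E_q|\log(q/p)|\le D+\sqrt{2D}.\tag{10}$$

Put $\xi_j^h=\log[q_j(U_j)/p_j^h(U_j)]$ and $C_j=C-g_j$. By (1), $M^h=\sum_j(\xi_j^h-C_j)$ is a sum of martingale differences under $\mathsf Q$.

Choose $\epsilon\in(0,C/2]$ with $2\epsilon+\sqrt{2\epsilon}\le C/4$. When $C_j<\epsilon$, (10) bounds the conditional mean of $|\xi_j^h-C_j|$ by $C/4\le g_j/2$. When $C_j\ge\epsilon$, the pair $(a_j,b_j)$ lies in a fixed compact subset of $(0,1)^2$, so $\xi_j^h$ is bounded. Treating the two kinds of terms separately gives

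$$\mathbb E|M^h|\le\tfrac12\sum_j\mathbb Eg_j+c\sqrt K.$$

Let $A_0=\{U_K=+1\}$ and $A_1=\{U_K=-1\}$. Since $\mathbb EM^h=0$, we have $\mathbb E[1_{A_h}M^h]\le\frac12\mathbb E|M^h|$. Therefore

$$T:=\sum_{h}\mathbb E\Big[1_{A_h}\log\frac{\mathsf Q(U)}{\mathsf P_h(U)}\Big]\le KC-\tfrac12\sum_j\mathbb Eg_j+c\sqrt K.\tag{11}$$

Let $B$ be the complement of the union of the sets in $\mathcal I$. Each factor of $\mathsf Q$ or $\mathsf P_h$ involves at most one of these sets. Given $U_B$, the vectors $U_I$ are thus independent under all three laws, and the conditional law of $U_I$ is the same as given $U_{I^c}$. The events $A_h$ are determined by $U_B$. The chain rule and the log-sum inequality give

$$\begin{aligned}T&\ge\sum_h\mathsf Q(A_h)\log\frac{\mathsf Q(A_h)}{\mathsf P_h(A_h)}+\sum_{I}\mathbb ED_I\\&\ge\log\frac1{P_E}-\log2+\sum_I\mathbb ED_I.\end{aligned}$$

Since $\log(1/P_E)=KC-K\delta$, comparison with (11) proves (3). ∎

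## Appendix C: Proof of Proposition III.2

Call a sensor *weak* on a transcript if $g_j>C/2$. Choose $\gamma\in(0,1/2)$ so that two conditions hold:

- $a,b,q(a,b)\in[\gamma,1-\gamma]$ whenever $C(a,b)\ge C/2$;
- $|a-b|\le1-2\gamma$ throughout $\mathcal R$.

By (3) with $\mathcal I$ empty, the expected number of weak sensors is at most $(4/C)(K\delta+c_0\sqrt K)$.

Call sensor $j$ *exposed* if some assignment to the bits of its earlier neighbors makes it weak. Fix such an assignment, and go through these neighbors in their order of transmission. Given the past, each is either weak or takes its assigned value with $\mathsf Q$-probability at least $\gamma$. With probability at least $\gamma^d$, then, either one of them is weak or all take their assigned values. In both cases $N[j]$ contains a weak sensor. Summing over the exposed sensors, whose number is $N_e$, gives

$$\gamma^dN_e\le(d+1)\frac4C\big(K\delta+c_0\sqrt K\big).\tag{12}$$

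Let $B$ consist of sensor $K$ and all sets $N[j]$ with $j$ exposed. Choose values for the bits in $B$ in order, conditioning each time on the values already chosen.

If $j$ is not exposed, each value has conditional probability at least $\gamma$ under both hypotheses, since this is true for every input to $j$. If $j$ is exposed, all its inputs lie in $B$, so its conditional probabilities form a pair in $\mathcal R$. Since $|a-b|\le1-2\gamma$, one of the two values has probability at least $\gamma$ under both hypotheses.

The resulting configuration has probability at least $\gamma^{|B|}$ under both hypotheses, and it fixes the decision. Hence $P_E\ge\gamma^{|B|}$. If $\delta\le C/2$, it follows that

$$1+(d+1)N_e\ge|B|\ge\frac{KC}{2\log(1/\gamma)}.$$

Together with (12), this gives $\delta\ge c\gamma^d/(d+1)^2-c'/\sqrt K$, which implies the claim. If $\delta>C/2$, the claim is immediate. ∎

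## Appendix D: Proof of Proposition III.3

For a cell $I$, let $J$ be the union of $I$ and its adjacent cells, so that $|J|\le\kappa n$. Put $\epsilon_I=\sum_{j\in J}\mathbb Eg_j$. The main step is to prove that

$$\mathbb ED_I+\kappa\epsilon_I\ge c\qquad\text{for every cell }I.\tag{13}$$

We may assume $\kappa\epsilon_I\le1$.

*Step 1: Linearization.* Let $\sigma_j=+1$ if $b_j\ge a_j$, and $\sigma_j=-1$ otherwise. Put $V_j=\sigma_jU_j$ and $\lambda=\frac12\log\frac{1-\theta}\theta$. Define $r_j^h$ by

$$\xi_j^h=C+(-1)^h\lambda V_j+r_j^h.$$

When $(a_j,b_j)\in\mathcal O$, we have $r_j^h=0$ and $q_j(+1)=1/2$. Moreover,

$$\mathbb E\big[|r_j^h|\,\big|\,U_1,\dots,U_{j-1}\big]\le c\sqrt{g_j},\qquad(2q_j(+1)-1)^2\le cg_j.\tag{14}$$

For small $g_j$, this follows from (2) and smoothness near $\mathcal O$. For $g_j$ bounded away from zero, it holds because both left sides are bounded, the first by (10).

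*Step 2: Comparison with fair coins.* Obtain $\mathsf Q^\circ$ from $\mathsf Q$ by replacing $q_j$ with $1/2$ for every $j\in J$. By (14) and the chain rule,

$$D(\mathsf Q\|\mathsf Q^\circ)\le c\,\epsilon_I.\tag{15}$$

Under $\mathsf Q^\circ$, the $V_j$ with $j\in J$ are independent fair signs. No remaining factor involves $U_I$, so $U_I$ is uniform given $U_{I^c}$. For fixed $U_{I^c}$, the map $U_I\mapsto V_I$ is a bijection, because $\sigma_j$ depends only on earlier bits. Thus $V_I$ is also uniform given $U_{I^c}$.

Let

$$\Lambda=\sum_{j\in J}V_j,\qquad\psi=\operatorname{sign}\sum_{j\in I}V_j,$$

with $\operatorname{sign}0=0$. Then $\mathbb E^\circ[\psi\mid U_{I^c}]=0$ and $\mathbb E^\circ\Lambda^2\le\kappa n$. Hölder's inequality with the second and fourth moments gives

$$\mathbb E^\circ[\Lambda\psi]=\mathbb E^\circ\Big|\sum_{j\in I}V_j\Big|\ge\sqrt{n/3}.$$

Under $\mathsf Q$, split $\Lambda$ into its martingale and predictable parts. By (14), $\mathbb E\Lambda^2\le2|J|+c|J|\epsilon_I\le c'\kappa n$.

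For any function $Z$ of the transcript, the Cauchy–Schwarz inequality and the bound of the squared Hellinger distance by the divergence give

$$|\mathbb EZ-\mathbb E^\circ Z|\le\sqrt{D(\mathsf Q\|\mathsf Q^\circ)}\,\Big(\sqrt{\mathbb EZ^2}+\sqrt{\mathbb E^\circ Z^2}\Big).$$

Hence $\mathbb E[\Lambda\psi]\ge\sqrt{n/3}-c\sqrt{\kappa n\epsilon_I}$.

Let $w$ be a conditional median of $\Lambda$ given $U_{I^c}$ under $\mathsf Q$. Then $\mathbb Ew^2\le2\mathbb E\Lambda^2$. Pinsker's inequality for the conditional laws, the chain rule and (15) give

$$\mathbb E\big[\mathbb E[\psi\mid U_{I^c}]^2\big]\le2D(\mathsf Q\|\mathsf Q^\circ)\le c\,\epsilon_I.$$

Therefore $|\mathbb E[w\psi]|\le c\sqrt{\kappa n\epsilon_I}$, and

$$\mathbb E|\Lambda-w|\ge\mathbb E[(\Lambda-w)\psi]\ge\sqrt{n/3}-c\sqrt{\kappa n\epsilon_I}.\tag{16}$$

*Step 3: The unrecovered evidence.* Only factors indexed by $J$ involve $U_I$. Hence

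$$\log\frac{\mathsf Q(U_I\mid U_{I^c})}{\mathsf P_h(U_I\mid U_{I^c})}=(-1)^h\lambda\Lambda+\sum_{j\in J}r_j^h+(\text{a function of }U_{I^c}).$$

A median minimizes the mean absolute deviation. Applying (10) conditionally gives, for each $h$,

$$\lambda\,\mathbb E\big[|\Lambda-w|\,\big|\,U_{I^c}\big]\le D_I^h+\sqrt{2D_I^h}+\mathbb E\Big[\sum_{j\in J}(|r_j^0|+|r_j^1|)\,\Big|\,U_{I^c}\Big].$$

Minimize over $h$ and take expectations. By (14), the last term has mean at most $c\sqrt{\kappa n\epsilon_I}$. With (16) and Jensen's inequality,

$$\mathbb ED_I+\sqrt{2\mathbb ED_I}\ge\sqrt n\,\big(\lambda/\sqrt3-c\sqrt{\kappa\epsilon_I}\big).$$

So $\kappa\epsilon_I$ or $\mathbb ED_I$ exceeds a positive constant, which proves (13).

*Step 4: Summation.* Color the cells with at most $\kappa^2$ colors so that cells of the same color are at distance at least three in the graph of cells. Discard the cell containing sensor $K$. Each color class then satisfies the hypothesis of Lemma III.1. Each sensor belongs to at most $\kappa$ of the sets $J$. Summing (13) and using (3) gives

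$$c\,(K/n-1)\le3\kappa^2\big(K\delta+c_0\sqrt K\big).$$

Since $K/n\ge2$, the proposition follows. ∎

## Appendix E: Proof of Lemma IV.3

*Step 1: The tree.* Index the cells by $(i,j)\in\{0,\dots,\ell-1\}^2$. Let $\nu(i)$ be the exponent of $2$ in $i$, with $\nu(0)=\infty$. The root is $(0,0)$. The parent of any other cell is $(i-1,j)$ if $\nu(i)\le\nu(j)$, and $(i,j-1)$ otherwise. Let $T_v$ be the subtree rooted at $v$.

Along a path to the root, $\max\{\nu(i),\nu(j)\}$ never decreases. The path can leave an aligned dyadic square of side $2^k$ only from the corner at which both valuations are at least $k$. Hence a cell with $\max\{\nu(i),\nu(j)\}<k$ has all its descendants in its own square of side $2^k$.

For $i,j\ge1$ this gives $\log_2|T_v|\le2(1+\nu(i)+\nu(j))$. For the fewer than $2\ell$ other cells, use $|T_v|\le\ell^2$. Since $\sum_{0<i<\ell}\nu(i)\le\ell$,

$$\sum_v\log_2|T_v|\le10\,\ell^2.\tag{17}$$

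All inputs satisfy $|z|\le n\ell^2\le16n^5$, so $2L_0+1\le n/2$ for large $n$.

*Step 2: One cell.* Let $S_k$ be the partial sums of the $X_j$ in cell $v$, starting with the second sensor and including sensors that end up relaying. Under $\mathsf Q$ this is a simple random walk. The ends of the stages depend only on this walk, because the stopping levels are symmetric. Let $\tau$ be the number of stages completed in its first $\lfloor n/2\rfloor$ steps, so that $t\ge\tau$. Define

$$\omega_v=1+n^{-1/2}\max_{k<n}|S_k|+\sqrt n\,2^{-\tau}.$$

These variables are independent across cells.

The second term has a Gaussian tail, by the maximal inequality. For the third, note that $\max_{k\le n/2}|S_k|<2^{\tau+1}$. The event $\sqrt n\,2^{-\tau}>y$ therefore confines the walk to $(-2\sqrt n/y,\,2\sqrt n/y)$ for $\lfloor n/2\rfloor$ steps. This is impossible for $y\ge2\sqrt n$. Otherwise, cut the walk into segments of length a sufficiently large constant times $n/y^2$. In each segment it leaves the interval with conditional probability at least $1/2$. The event thus has probability at most $2e^{-cy^2}$.

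Consequently, for each fixed $x>0$, the moment $\mathbb Ee^{x\omega_v}$ is bounded uniformly in $n$.

*Step 3: The block.* The input of cell $v$ satisfies $|z|\le\sqrt n\sum_{w\in T_v}\omega_w$. Hence

$$|z|2^{-t}+2\le3\,\omega_v\sum_{w\in T_v}\omega_w.$$

Using $\log x\le x$ in (6),

$$R_v\le c\Big(\omega_v+\log|T_v|+|T_v|^{-2}\sum_{w\in T_v}\omega_w\Big).$$

The subtree sizes strictly increase along each path to the root, so $\sum_{v:\,w\in T_v}|T_v|^{-2}\le2$ for every $w$. With (17) and $\omega_w\ge1$, this gives $\sum_vR_v\le c\sum_w\omega_w$. Independence and Step 2 complete the proof. ∎

## Appendix F: Proof of Lemma IV.4

For large $n$, a cell can implement a two-input gate, a branching of a wire, or a crossing of wires. Its sensors transmit in a topological order of the circuit. A circuit with $g$ gates and inputs fits into a square of $O(g)\times O(g)$ cells, by giving each wire its own row and column; see [16] for such layouts.

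The output of a block has $b_0=O(\log\ell_0)$ binary digits, and $b_0\le n/2$ for large $n$. A cell adjacent to the root decodes it and broadcasts the digits. A row of $b_0$ further cells repeats them and feeds one digit to each of $b_0$ wires. A block with this margin is a square of level $0$, with side $s_0=\ell+O(b_0)$.

A square of level $i+1$ consists of four squares of level $i$, with corridors around and between them. The four outputs have $O(b_0+i)$ digits each. Corridors of width $O(b_0+i)$ suffice to route them to three ripple-carry adders, and to route the sum to the boundary. The sides satisfy $s_{i+1}\le2s_i+O(b_0+i)$. Therefore

$$s_i\le2^i(\ell+w)\quad\text{for all }i\text{ and all }\ell\le4\ell_0,$$

where $w=O(\log\ell_0)$ is an integer, with $w\le\ell_0$ for large $n$.

In the balanced case, (4) is a sign test on the total. In the unbalanced case, $0\le N_\pm\le K$, so the real threshold on $N_+/N_-$ can be replaced by the smallest fraction at or above it with numerator and denominator at most $K$. The test then needs $O(\log^2K)$ gates. Reserve a strip of width $O(\log^2K)$ for it, leaving a square of side $m'=m(1-o(1))$.

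Choose $i$ with $2\ell_0\le m'2^{-i}<4\ell_0$, and set $\ell=\lfloor m'2^{-i}\rfloor-w$. Then $\ell_0\le\ell\le4\ell_0$, and a square of level $i$ fits. Its blocks cover $(2^i\ell)^2$ cells, which is all but a fraction $(w+1)/\ell_0+o(1)$ of the grid.

The blocks transmit first, followed by the unused sensors, which send a constant. The circuit transmits last, ending with its output gate. ∎

## References

[1] G. Gül and A. M. Zoubir, "Theoretical bounds in minimax decentralized hypothesis testing," arXiv:1306.3618.

[2] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, 1988.

[3] W. P. Tay and J. N. Tsitsiklis, "The value of feedback in decentralized detection," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

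[5] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939.

[6] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Bayesian detection in bounded height tree networks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[8] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," arXiv:1612.01904.

[9] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728.

[10] V. Lecomte, P. Ramakrishnan, and L.-Y. Tan, "The composition complexity of majority," arXiv:2205.02374.

[11] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

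[12] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] T. Lindvall and L. C. G. Rogers, "Coupling of multidimensional diffusions by reflection," *Ann. Probab.*, vol. 14, 1986.

[14] M. Pătraşcu, "Succincter," in *Proc. IEEE FOCS*, 2008.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] J. D. Ullman, *Computational Aspects of VLSI*. Computer Science Press, 1984.
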